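# Improved pivot bounds for Dantzig's rule on the linear fractional assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the simplex method with Dantzig's rule for the linear fractional assignment problem with a positive denominator, on a bipartite graph with $2n$ vertices and $m$ edges. If strongly feasible trees are used and the available degenerate pivots are made first, the number of non-degenerate pivots is $O(mn^{5/6}\log^{7/3}n)$. Under any treatment of degeneracy it is $O(nm\log^{7/3}n)$, and it is $O(nm^{2/3}\log^{7/3}n)$ if the denominator varies by a polynomially bounded factor. The previous strongly polynomial bounds were $O(nm^5\log^4n)$ for this problem and $O(nm\log n)$ for a linear objective.

*Keywords:* Assignment problem; Linear fractional programming; Simplex method; Dantzig's rule; Strongly polynomial algorithms

## 1. Introduction

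Dantzig's rule for the simplex method enters a variable of most negative reduced cost. It takes exponentially many pivots on some linear programs [12], but it is polynomial on several network problems. For the linear assignment problem (LAP) on a graph with $2n$ vertices and $m$ edges, Hung [9] gave a weakly polynomial bound, and Orlin [15] proved that $O(n^2m\log n)$ pivots suffice. The number of non-degenerate pivots is $O(nm\log n)$ by a theorem of Kitahara and Mizuno [11]. Hansen, Kaplan and Zwick [8] saved a factor of $n$ in Orlin's bound for shortest paths. Specially designed rules need fewer pivots on LAP [1], and such rules are now known to be polynomial for linear objectives over all 0/1 polytopes [3].

The simplex method also applies to a ratio of two linear functions [14,19]. In that setting the reduced costs depend on the current objective value, so the linear problem being priced changes after every non-degenerate pivot. Kabadi and Punnen [10] obtained the first polynomial bounds for the *linear fractional assignment problem* (LFAP), which is defined as follows.

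Let $G=(V,E)$ be a simple bipartite graph with sides $V_1$ and $V_2$, where $|V_1|=|V_2|=n\ge2$ and $|E|=m$. Let $\mathbb F\ne\emptyset$ be its set of perfect matchings. For $w\in\mathbb R^E$ and $X\subseteq E$, write $wX=\sum_{e\in X}w_e$. Given $c,d\in\mathbb R^E$, the problem is

$$\text{LFAP:}\qquad \text{Minimize }\Big\{\frac{cX}{dX}:X\in\mathbb F\Big\}.$$

We assume throughout that $dX>0$ for all $X\in\mathbb F$, and we put $Q=\max_{\mathbb F}dX/\min_{\mathbb F}dX$. The case $Q=1$ is LAP. For integer data, $C_{\max}$ and $D_{\max}$ denote the largest absolute values in $c$ and $d$.

It is shown in [10] that Dantzig's rule makes $O(\min\{n\log^2(nC_{\max}D_{\max}),\,nm^5\log^4n\})$ non-degenerate pivots on LFAP. The running time given there is $O(\min\{n^3m\log^2(nC_{\max}D_{\max}),\,n^3m^6\log^4n\})$. We know of no later improvement. Methods of other types are faster, for instance approximate binary search [17], and the accelerated Newton method of Dadush, Koh, Natura and Végh [6], which solves $O(m\log m)$ instances of LAP.

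Let $p$ be the number of non-degenerate pivots. We prove that, however the degenerate pivots are chosen,

$$p=O\big(nm^{2/3}\log^2n\cdot\min\{\log 2Q,\;m\log n\}^{1/3}\big),$$

and that $p=O(n\log(nC_{\max}D_{\max}))$ for integer data. If strongly feasible trees are used and degenerate pivots are made first, as specified in Section 2, we prove that

$$p=O(mn^{5/6}\log^{7/3}n)$$

and that the method runs in $O(n^{11/6}m^2\log^{10/3}n)$ time. The last bound on $p$ is smaller, by a power of $n$, than the bound of [11] for a linear objective. For LAP itself the first bound gives $p=O(nm^{2/3}\log^2n)$.

The arguments of [11,15] wait for the elimination of one edge at a time, which may take of order $n\log n$ non-degenerate pivots. We show that few edges can survive that long. The main tool, Lemma 5, concerns nearly optimal matchings under increasing costs.

## 2. The simplex method and a polynomial bound

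Two vectors in $\mathbb R^E$ are *equivalent* if their difference has the form $(\phi_u+\phi_v)_{uv\in E}$. Equivalent vectors have the same reduced costs at every basis, and their values on $\mathbb F$ differ by a constant. By linear programming duality, every $w$ is equivalent to a vector $\hat w\ge0$ with $\hat wX=wX-\min_{Y\in\mathbb F}wY$ on $\mathbb F$. Replace $d$ by $\hat d$ and add $\min_{\mathbb F}dY$ on the edges at one vertex. This changes neither the objective nor the reduced costs, so we may assume $d\ge0$. The number $D_{\max}$ continues to refer to the original data.

Put $z(\lambda)=c-\lambda d$. As in [10], we use the *height*

$$h(\lambda)=-\min_{X\in\mathbb F}z(\lambda)X .$$

This function is convex, piecewise linear and strictly increasing. Its slopes are among the numbers $dX$, and its root is the optimal value $\lambda^*$. For each $\lambda$ we fix a vector $\hat z(\lambda)\ge0$, equivalent to $z(\lambda)$, with

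$$\hat z(\lambda)X=z(\lambda)X+h(\lambda)\qquad(X\in\mathbb F).\tag{1}$$

At a basis whose matching has objective value $\lambda$, the simplex method uses the reduced costs of LAP with cost vector $z(\lambda)$. If none is negative, the matching is optimal. A *Dantzig run* is a sequence of pivots in which every non-degenerate pivot enters an edge whose reduced cost is negative and smallest among all edges. No condition is placed on its degenerate pivots.

Let $X^0,\dots,X^p$ be the successive matchings of a Dantzig run, where we may assume $p\ge1$. Put $\lambda_i=cX^i/dX^i$ and $h_i=h(\lambda_i)$. Let $-\epsilon_i$ be the reduced cost of the edge whose entry produces $X^{i+1}$. At that basis, $z(\lambda_i)Y$ is the sum of the reduced costs over $Y$, for every $Y\in\mathbb F$. This gives the relations used in [9,10]:

$$\epsilon_i=-z(\lambda_i)X^{i+1}=(\lambda_i-\lambda_{i+1})\,dX^{i+1},\qquad \epsilon_i\le h_i\le n\epsilon_i.\tag{2}$$

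Call $Y\in\mathbb F$ *$\epsilon$-optimal* for $w$ if some vector equivalent to $w$ is nonnegative off $Y$ and at most $\epsilon$ on $Y$. Adding $\epsilon_i$ to all the reduced costs shows that

$$X^{i+1}\text{ is }\epsilon_i\text{-optimal for }z(\lambda_i).\tag{3}$$

We next specify one way to resolve degeneracy. It is modelled on the work of Cunningham [5] and Hung [9].

Given $X\in\mathbb F$ and a cost vector $z$, form a digraph $G(X)$. An edge $e\notin X$ is directed from $V_1$ to $V_2$ and has length $z_e$. An edge $e\in X$ is directed from $V_2$ to $V_1$ and has length $-z_e$. A *strongly feasible tree* [2,5] is a spanning out-tree of $G(X)$ rooted in $V_2$. Such a tree contains $X$.

We assume that a strongly feasible tree is given at the start. This is no real restriction. Once the edges that lie in no perfect matching are deleted, each component of $G(X)$ is strongly connected, and one can use one tree per component.

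Let $\pi(x)$ be the length of the tree path from the root to $x$. A nonbasic arc $(u,v)$ has reduced cost $z_{uv}+\pi(u)-\pi(v)$. The arc is *backward* if $v$ is an ancestor of $u$. Entering a backward arc is a non-degenerate pivot, and we let the old matching edge at $v$ leave. Entering any other arc is a degenerate pivot, and we let the tree arc into $v$ leave. In both cases the tree remains strongly feasible.

The *degenerate-first method* repeats the following two steps.

1. Make passes over $V_2$ until a pass makes no pivot. When $v$ is scanned, consider the non-backward arcs into $v$ that have negative reduced cost. If there are any, enter the most negative one.
2. If no reduced cost is negative, stop. Otherwise enter an edge of smallest reduced cost, and update $\lambda$.

When Step 2 begins, all arcs of negative reduced cost are backward. The method therefore produces a Dantzig run.

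**Lemma 1.** *One execution of Steps 1 and 2 makes $O(n^2)$ pivots and takes $O(nm\log n)$ time.*

**Proof.** A pivot in Step 1 strictly lowers $\pi$ on the subtree of $v$ and leaves all other root paths unchanged. Hence Step 1 is finite, and a vertex has its final root path as soon as it has its final value of $\pi$. Call such a vertex settled.

Suppose that $(u,v)$ is an arc of the final tree with $v\in V_2$, and that $u$ is settled. Then $v$ is not an ancestor of $u$. After the next scan of $v$ we therefore have $\pi(v)\le\pi(u)+z_{uv}$, so $v$ and its mate are settled. By induction on the depth in the final tree, there are at most $n$ passes.

With dynamic trees [18], a degenerate pivot, an ancestor test and an evaluation of $\pi$ each take $O(\log n)$ amortized time. Step 2, including rebuilding the data structure, takes $O(m+n\log n)$ time. ∎

We now bound $p$ for integer data. We follow the height and the slope of $h$ together, as Radzik [16] does for Newton's method.

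For $k\ge-1$ define $\theta_k$ by $h(\theta_k)=2^{-k}h_0$, and let $g_k$ be the mean slope of $h$ on $[\theta_{k+1},\theta_k]$. Then $\theta_k-\theta_{k+1}=2^{-k-1}h_0/g_k$ and $g_k\le g_{k-1}$.

Fix $k\ge0$, and consider the indices $i$ with $\theta_{k+1}<\lambda_i\le\theta_k$. The numbers $t_i=\theta_{k-1}-\lambda_i$ lie within a factor $1+g_{k-1}/(2g_k)\le2g_{k-1}/g_k$ of one another. For two consecutive such indices, (2) gives

$$t_{i+1}\,dX^{i+1}=-z(\theta_{k-1})X^{i+1}\le h(\theta_{k-1})\le4h_i\le4n(t_{i+1}-t_i)\,dX^{i+1}.$$

Thus $t_i\le(1-\frac1{4n})t_{i+1}$, and there are at most $1+4n\ln(2g_{k-1}/g_k)$ such indices. The sum over $k$ telescopes, and we obtain $p=O(n\log(2Qh_0/h_{p-1}))$. For integer data we have $Q\le nD_{\max}$, $h_0\le2n^2C_{\max}D_{\max}$ and $h_{p-1}\ge1/(nD_{\max})$. This proves the following theorem.

**Theorem 2.** *For integer data, every Dantzig run on LFAP has $O(n\log(nC_{\max}D_{\max}))$ non-degenerate pivots.*

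## 3. Matchings under increasing costs

Suppose that the costs increase, and that a nearly optimal matching keeps an edge whose cost has risen substantially. We show that a small random set of vertices is likely to detect this, and that a fixed small set can detect only a limited number of changes. Randomness is used only in the analysis.

For $Z\subseteq V$, a *$Z$-matching* is a matching that covers $V\setminus Z$. For $\phi\in\mathbb Z^V$ define

$$\Omega_Z(w,\phi)=\min\Big\{wM+\sum_{x\text{ not covered by }M}\phi_x\;:\;M\text{ is a }Z\text{-matching}\Big\}.$$

The first lemma uses the generic matrix of Edmonds [7]. It was suggested by the work of Kratsch and Wahlström [13], where all linkages between a few terminals are encoded in a small matrix.

**Lemma 3.** *Let $R\ge1$ be an integer, and let $Z$ have at most $s$ vertices on each side. Let $0\le w^0\le\dots\le w^q$ be integer vectors, and suppose that $w^qY\le R$ for some $Y\in\mathbb F$. Call step $k$ a change if $\Omega_Z(w^{k-1},\phi)\ne\Omega_Z(w^k,\phi)$ for some integer $\phi$ with $\|\phi\|_\infty\le R$. Then there are at most $4R(s^2+1)$ changes.*

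**Proof.** Take indeterminates $\xi_{e,k}$ for $e\in E$ and $k\ge0$. For a vector $w$ of the sequence, let $A$ be the $V_1\times V_2$ matrix with the power series $\sum_{k\ge w_e}\xi_{e,k}y^k$ in position $e\in E$, and zeros elsewhere. Write $\operatorname{ord}$ for the lowest exponent of $y$, with $\operatorname{ord}0=\infty$. Distinct matchings contribute distinct monomials to a determinant. Hence the order of a minor of $A$ is the minimum cost of a perfect matching in the corresponding subgraph. In particular, $\Delta=\det A$ has order at most $R$.

Let $N$ be the submatrix of the adjugate of $A$ with rows in $Z\cap V_2$ and columns in $Z\cap V_1$. For a matrix $W$ of this shape, let $W^\phi$ have entries $y^{\phi_v+\phi_u}W_{vu}$. Let $\omega(W)$ be the least order of a minor of $W$, including the empty minor $1$. By Jacobi's identity, the minor of $A$ obtained by deleting rows $S_1\subseteq Z$ and columns $S_2\subseteq Z$ equals $\pm\Delta\det\big((N/\Delta)[S_2,S_1]\big)$. Therefore

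$$\Omega_Z(w,\phi)=\operatorname{ord}\Delta+\omega\big((N/\Delta)^\phi\big).$$

Obtain $\Delta'$ and $N'$ by dropping all terms of degree at least $4R$ in $y$. The entries of

$$\frac N\Delta-\frac{N'}{\Delta'}=\frac{(N-N')\Delta'-N'(\Delta-\Delta')}{\Delta\Delta'}$$

have order at least $2R$. So, for $\|\phi\|_\infty\le R$, the entries of $(N/\Delta)^\phi-(N'/\Delta')^\phi$ have nonnegative order. Adding such a matrix does not change $\omega$, because a minor of a sum is a signed sum of products of minors of the two summands. Consequently

$$\Omega_Z(w,\phi)=\operatorname{ord}\Delta'+\omega\big((N'/\Delta')^\phi\big).\tag{4}$$

The coefficients of $\Delta'$ and $N'$ form a list of at most $4R(s^2+1)$ polynomials in the $\xi$'s. Let $I_w$ be the ideal of algebraic relations over $\mathbb Q$ among the members of this list. It is a prime ideal in a polynomial ring with one variable per member. Each coefficient of a minor of $N'$ is a fixed polynomial in the members, so $I_w$ determines whether it vanishes. Thus $I_w$ determines the right side of (4) for every $\phi$.

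Increasing $w$ amounts to setting some $\xi$'s to zero, which preserves every relation. Hence $I_{w^0}\subseteq\dots\subseteq I_{w^q}$, and the inclusion is strict at each change. A chain of prime ideals in a polynomial ring over a field has no more strict inclusions than there are variables. ∎

For an integer $\ell\ge1$ put

$$\Lambda=\lfloor\log_2n\rfloor+1,\qquad s=\lceil16n\Lambda/\ell\rceil,\qquad L=2\Lambda\ell+3.$$

From now on $Z$ consists of $s$ vertices drawn from $V_1$ and $s$ drawn from $V_2$, independently and uniformly with replacement. The next proof combines random sampling of constraints, in the spirit of Clarkson [4], with the lattice arguments of Topkis [20].

**Lemma 4.** *Let $Y\in\mathbb F$, and let $\bar w$ be an integer vector that is nonnegative off $Y$ and at most $2$ on $Y$. With probability at least $1/2$, every $Z$-matching of minimum $\bar w$-cost contains all edges $e$ with $\bar w_e<-2\Lambda\ell$.*

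**Proof.** Minimum cost $Z$-matchings are optimal for the integral linear program with $0\le x_e\le1$, degree one outside $Z$, and degree at most one on $Z$. For $\psi\in\mathbb R^V$, $u\in V_1$ and $v\in V_2$, put $r_{uv}(\psi)=\bar w_{uv}-\psi_u+\psi_v$. The dual program maximizes

$$\sum_{u\in V_1}\psi_u-\sum_{v\in V_2}\psi_v+\sum_{e\in E}\min\{0,r_e(\psi)\}$$

subject to $\psi\le0$ on $Z\cap V_1$ and $\psi\ge0$ on $Z\cap V_2$. Its objective equals $\bar wY-F(\psi)$, where

$$F(\psi)=\sum_{e\in Y}r_e(\psi)^++\sum_{e\notin Y}(-r_e(\psi))^+ .$$

By complementary slackness, it suffices to find an optimal $\psi$ with $\|\psi\|_\infty\le\Lambda\ell$.

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The function $F$ is a sum of convex functions of differences. It is therefore invariant under adding a constant, and

$$F(\psi\wedge\chi)+F(\psi\vee\chi)\le F(\psi)+F(\chi).\tag{5}$$

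For a constant $\theta$ we also have

$$F(\psi\wedge\theta)\le F(\psi)+2\,|\{u\in V_1:\psi_u>\theta\}|.\tag{6}$$

Indeed, truncation moves every difference toward zero, so a term with $e\notin Y$ does not increase. A term with $uv\in Y$ does not increase if $\psi_u\le\theta$, and otherwise its new value is at most $2$.

For $P\subseteq V_1$, consider the problem of minimizing $F(\chi)$ subject to $\chi\ge0$ and $\chi=0$ on $P$. By (5) it has a least minimizer $\chi_P$. Put $\Gamma(P)=F(0)-F(\chi_P)$. Then $\Gamma$ does not increase as $P$ grows, and (6) gives $0\le\Gamma(P)\le2|V_1\setminus P|$. We claim that

$$\chi_P(u)>\ell\quad\Longrightarrow\quad\Gamma(P\cup\{u\})\le\Gamma(P)-\ell\qquad(u\in V_1).\tag{7}$$

Let $f(\tau)$ be the minimum under the additional constraint $\chi(u)\le\tau$. The function $f$ is convex, and it takes integer values at integers by total unimodularity. It first attains its minimum at $\chi_P(u)$, so it is strictly decreasing on $[0,\chi_P(u)]$. Hence $f(0)\ge f(\ell)+\ell\ge F(\chi_P)+\ell$, which is (7).

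Now reveal random vertices of $V_1$ in rounds, starting with $U_0=V_1$. In round $k$, start from $P=V_1\setminus U_k$ and add random vertices to $P$ until the set $\{u\in V_1:\chi_P(u)>\ell\}$ has at most $|U_k|/2$ elements. Call this set $U_{k+1}$, and call the final $P$ of the round $P_k$. Stop when $U_{k+1}$ is empty, which happens within $\Lambda$ rounds.

By (7), each draw in round $k$ lowers $\Gamma$ by at least $\ell|U_k|/(2n)$ in expectation. The round starts with $\Gamma\le2|U_k|$, so its expected length is at most $4n/\ell$. The expected total is at most $s/4$. With probability at least $3/4$, all rounds are therefore completed using only the $s$ draws that belong to $Z$. Assume that this happens.

We show by induction that some optimal dual solution satisfies $\psi\le k\ell$ on $V_1\setminus U_k$. The statement is vacuous for $k=0$. Given such a $\psi$, we have $\psi\le k\ell$ on $P_k$, since the drawn vertices lie in $Z$. Put $\chi=\chi_{P_k}+k\ell$. The vector $(\psi\vee\chi)-k\ell$ is nonnegative and vanishes on $P_k$, so $F(\psi\vee\chi)\ge F(\chi)$. By (5), $F(\psi\wedge\chi)\le F(\psi)$. Since $\chi\ge0$, the vector $\psi\wedge\chi$ is dual feasible, and hence optimal. It is at most $(k+1)\ell$ on $V_1\setminus U_{k+1}$, as required.

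We thus obtain an optimal $\psi$ with $\psi\le\Lambda\ell$ on $V_1$. By (6) we may truncate it so that this bound holds on all of $V$.

Interchanging the two sides and replacing $\psi$ by $-\psi$ leaves the dual program unchanged. So, with probability at least $3/4$, the draws from $V_2$ let us enforce $\psi\ge-\Lambda\ell$ as well. That construction only takes maxima with nonpositive vectors, so it preserves the upper bound. Both constructions succeed with probability at least $1/2$. ∎

**Lemma 5.** *Let $R\ge1$ be an integer, and let $0\le w^0\le\dots\le w^q$ be integer vectors. For $1\le k\le q$, let $Y^k\in\mathbb F$ be $2$-optimal for $w^k$, with $w^kY^k\le R$. Then*

$$\sum_{k=1}^q\sum_{e\in Y^k}\big(w^k_e-w^{k-1}_e-L\big)^+\le8R(s^2+1).$$

**Proof.** Fix $k$. In $G(Y^k)$, give each edge outside $Y^k$ the length $w^k_e$, and each edge of $Y^k$ the length $2-w^k_e$. By $2$-optimality there is no negative cycle. Let $\pi(x)$ be the least length of a path ending at $x$, the trivial path included. Then $\pi(x)$ is an integer in $[-R,0]$. Put $\phi=-\pi$ on $V_1$ and $\phi=\pi$ on $V_2$. The numbers $w^k_{uv}-\phi_u-\phi_v$ are nonnegative off $Y^k$ and at most $2$ on $Y^k$.

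Let $B=\{e\in Y^k:w^k_e-w^{k-1}_e>L\}$. Define $w'$ and $w''$ to agree with $w^k$ off $B$, and set $w'_e=w^k_e-L$ and $w''_e=w^{k-1}_e$ on $B$. Then $w^{k-1}\le w''\le w'\le w^k$. Refine the sequence by passing from $w''$ to $w'$ in steps that raise one coordinate by one. The number $n_k$ of these unit steps is the $k$th inner sum in the lemma. The refinement does not depend on $Z$.

Apply Lemma 4 to $\bar w_{uv}=w'_{uv}-\phi_u-\phi_v$, which is at most $2-L<-2\Lambda\ell$ on $B$. The objective defining $\Omega_Z(w',\phi)$ equals $\bar wM+\sum_{x\in V}\phi_x$. So, with probability at least $1/2$, it has a minimizer containing $B$. In that event

$$\Omega_Z(w'',\phi)\le\Omega_Z(w',\phi)-n_k .$$

A unit step alters $\Omega_Z(\cdot,\phi)$ by at most one, so all $n_k$ steps are changes. The expected number of changes in the refined sequence is thus at least $\frac12\sum_kn_k$. Lemma 3 completes the proof. ∎

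## 4. A strongly polynomial bound

We return to a Dantzig run, now with real data. Let $E(\lambda)$ be the union of all $X\in\mathbb F$ with $z(\lambda)X\le0$. This set shrinks as $\lambda$ decreases.

An interval of indices $\alpha\le i\le\beta$, with $\beta<p$, is a *stretch* if there are vectors $a,b\ge0$, numbers $0\le t_\alpha<\dots<t_\beta$ and numbers $\gamma_i>0$ such that:

- (i) $a+t_ib$ is equivalent to $\gamma_iz(\lambda_i)$;
- (ii) $\gamma_ih_i\ge1/4$;
- (iii) the numbers $H_i=(a+t_ib)X^i$ are nondecreasing and at most $1$.

On a stretch, the method therefore sees increasing costs. We first bound the length of a stretch, and then cut the run into stretches.

**Lemma 6.** *Consider a stretch, and put $\kappa=\max_{\alpha\le i\le\beta}h_i/\epsilon_i$ and $r=|E(\lambda_\alpha)\setminus E(\lambda_\beta)|$. For every integer $\ell\ge1$, the number of indices in the stretch is*

$$O\big(r\ell\log^2n+\kappa\log n+\kappa(n\log n/\ell)^2\big).$$

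**Proof.** Put $\eta_i=\gamma_i\epsilon_i$. By (ii) and (2), $\eta_i\ge1/(4\kappa)\ge1/(4n)$. By (i) and (2), $(a+t_ib)X^{i+1}=H_i-\eta_i$. So (iii) gives

$$\eta_i\le(t_{i+1}-t_i)\,bX^{i+1}\le1\qquad(\alpha\le i<\beta).\tag{8}$$

It suffices to count the indices with $\alpha<i<\beta$. For these put $\rho_i=t_i\,bX^{i+1}/\eta_i$. Then $\rho_i\le4\kappa$, and (8) gives $t_{i+1}-t_i\ge t_i/\rho_i$.

For an integer $k$, let *window* $k$ consist of the indices with $2^k\le t_i<2^{k+1}$. In each nonempty window choose a *leader* $i$ with the largest $\rho_i$. The window then has at most $1+\rho_i$ indices.

There are $O(\log n)$ nonempty windows with $2^{k+1}>t_\beta/(8n^2)$, and together they contain $O(\kappa\log n)$ indices. Call the other windows *early*.

Let $T=E(\lambda_\alpha)\setminus E(\lambda_\beta)$. An edge $e\in E(\lambda_\beta)$ lies in some $X\in\mathbb F$ with $(a+t_\beta b)X\le H_\beta\le1$, so $t_\beta b_e\le1$. Hence, for $i$ in an early window, the edges outside $T$ contribute at most $1/(8n)$ to each of $t_i\,bX^i$ and $t_i\,bX^{i+1}$. This has two consequences.

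First, (8) gives $t_i\,bX^i\ge\eta_{i-1}\ge1/(4n)$, so some $e\in T\cap X^i$ has $1/(8n^2)\le t_ib_e\le1$. One edge can satisfy these inequalities in only $O(\log n)$ windows. Thus there are $O(r\log n)$ nonempty early windows.

Second,

$$\rho_i\le\frac12+\sum_{e\in T\cap X^{i+1}}\frac{t_ib_e}{\eta_i}.\tag{9}$$

It remains to add the sums in (9) over the leaders of the early windows. Group these leaders by the parity of the window number and by the power of two $R$ for which $1/(2R)<\eta_i\le1/R$. Here $1\le R\le4\kappa$.

Let $i_1<\dots<i_q$ be one group. Put $\tau_0=0$ and $\tau_k=t_{i_k}$, so that $\tau_k\ge2\tau_{k-1}$. Define

$$w^k=\lfloor R(a+\tau_kb)\rfloor\quad(0\le k\le q),\qquad Y^k=X^{i_k+1}\quad(1\le k\le q).$$

By (3), $Y^k$ is $1$-optimal for $R(a+\tau_kb)$. Rounding down and then adding one to every coordinate shows that $Y^k$ is $2$-optimal for $w^k$. Also $w^kY^k\le R$ by (iii). So Lemma 5 applies.

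Put $x_{k,e}=R\tau_kb_e$. The corresponding term of (9) is at most $2x_{k,e}$, and

$$w^k_e-w^{k-1}_e\ge x_{k,e}/2-1 .$$

For a fixed edge $e$, the numbers $x_{k,e}$ at least double with $k$. Those below $4(L+1)$ therefore add up to at most $8(L+1)$. Each of the others is at most $4(w^k_e-w^{k-1}_e-L)$. By Lemma 5,

$$\sum_{k=1}^q\sum_{e\in T\cap Y^k}x_{k,e}\le8(L+1)r+32R(s^2+1).$$

There are $O(\log n)$ groups, and their values of $R$ add up to $O(\kappa)$. Since $L=O(\ell\log n)$ and $s=O(1+n\log n/\ell)$, the lemma follows. ∎

Let $g$ be the left derivative of $h$. Put $\mu_0=\lambda_0$. As long as $\mu_j>\lambda^*$, define $\nu_j$ and $\mu_{j+1}$ by

$$\nu_j=\inf\{\lambda>\lambda^*:g(\lambda)>g(\mu_j)/2\},\qquad h(\mu_{j+1})=h(\nu_j)/2 .$$

Then $\lambda^*\le\mu_{j+1}\le\nu_j<\mu_j$. Since $g$ is nondecreasing and left-continuous,

$$h(\mu_{j+1})\le h(\mu_j)/2,\qquad\text{and}\qquad g(\mu_{j+1})\le g(\mu_j)/2\ \text{ if }\mu_{j+1}>\lambda^*.\tag{10}$$

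The sequence therefore ends with $\mu_\sigma=\lambda^*$ for some $\sigma\le1+\log_2Q$. *Phase* $j$ consists of the indices $i<p$ with $\mu_{j+1}<\lambda_i\le\mu_j$.

**Lemma 7.** *Each phase can be partitioned into at most two stretches.*

**Proof.** Write $\mu=\mu_j$ and $\nu=\nu_j$. First consider the indices of the phase with $h_i>2h(\nu)$. They satisfy $\lambda_i>\nu$. Take

$$a=\frac{\hat z(\mu)}{2h(\mu)},\qquad b=\frac{\hat z(\nu)}{2h(\mu)},\qquad t_i=\frac{\mu-\lambda_i}{\lambda_i-\nu},\qquad\gamma_i=\frac{1+t_i}{2h(\mu)} .$$

Since $\mu+t_i\nu=(1+t_i)\lambda_i$, condition (i) holds. By (1),

$$H_i=\frac{h(\mu)+t_ih(\nu)}{2h(\mu)},$$

which is nondecreasing in $i$. Convexity gives $h(\mu)+t_ih(\nu)\ge(1+t_i)h_i\ge2t_ih(\nu)$. Hence $t_ih(\nu)\le h(\mu)$, and (iii) follows.

The definition of $\nu$ gives $h_i\ge(\lambda_i-\nu)g(\mu)/2$. Therefore

$$h(\mu)\le h_i+(\mu-\lambda_i)g(\mu)\le(1+2t_i)h_i ,$$

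which implies (ii).

The remaining indices satisfy $h(\nu)/2<h_i\le2h(\nu)$. If there are any, define $\theta$ by $h(\theta)=2h(\nu)$, and take

$$a=\hat z(\theta)/h(\theta),\qquad b=d/h(\theta),\qquad t_i=\theta-\lambda_i,\qquad\gamma_i=1/h(\theta).$$

Then (i) and (ii) hold, and $H_i=1$ by (1). ∎

Next we show that edges which survive many more phases have negligible cost. Put $J=\lceil\log_2(18n^3)\rceil$. For $0\le j\le\sigma-2J-2$, put

$$r_j=|E(\mu_j)\setminus E(\mu_{j+2J+2})| .$$

Each edge is counted at most $2J+2$ times, so

$$\sum_jr_j\le(2J+2)m.\tag{11}$$

**Lemma 8.** *Let $k=j+2J+2\le\sigma$ and $\mu_{j+1}\le\lambda\le\mu_j$. There is a vector $\tilde z$, equivalent to $z(\lambda)$, such that $|\tilde z_e|\le h(\lambda)/(6n^3)$ for all $e\in E(\mu_k)$. Moreover $r_j\ge1$, and consequently $\sigma=O(m\log n)$.*

**Proof.** Take $\tilde z=\hat z(\mu_k)-(\lambda-\mu_k)d$. Let $e\in E(\mu_k)$, and choose $X\in\mathbb F$ with $e\in X$ and $z(\mu_k)X\le0$. By (1) and (10),

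$$0\le\hat z(\mu_k)_e\le h(\mu_k)\le2^{-J}h(\lambda).$$

For every $\mu\ge\mu_k$ we have

$$(\mu-\mu_k)\,dX\le-z(\mu)X\le h(\mu).\tag{12}$$

By (10) and convexity,

$$h(\mu_{k-1})\le2\big(h(\mu_{k-1})-h(\mu_k)\big)\le2g(\mu_{k-1})(\mu_{k-1}-\mu_k).$$

So (12), with $\mu=\mu_{k-1}$, gives $dX\le2g(\mu_{k-1})$.

Put $\mu'=\mu_{j+J+1}$. By (10), $dX\le2^{1-J}g(\mu')$ and $h(\mu')\le2^{-J}h(\lambda)$. Convexity gives $(\lambda-\mu')g(\mu')\le h(\lambda)$. Using (12) with $\mu=\mu'$, we obtain

$$0\le(\lambda-\mu_k)d_e\le(\lambda-\mu')\,dX+(\mu'-\mu_k)\,dX\le3\cdot2^{-J}h(\lambda).$$

Hence $|\tilde z_e|\le3\cdot2^{-J}h(\lambda)\le h(\lambda)/(6n^3)$.

A matching $Y\in\mathbb F$ minimizing $z(\lambda)Y$ lies in $E(\mu_j)$ and has $\tilde zY=h(\mu_k)-h(\lambda)\le-h(\lambda)/2$. It cannot lie entirely in $E(\mu_k)$, so $r_j\ge1$. Now (11) gives $\sigma=O(m\log n)$. ∎

Let $\kappa_j$ be the largest value of $h_i/\epsilon_i$ in phase $j$, with $\kappa_j=0$ for an empty phase, and put $K=\sum_j\kappa_j$. By (2) and Lemma 8,

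$$1\le K\le n\sigma=O(nm\log n).$$

The sets $E(\lambda_\alpha)\setminus E(\lambda_\beta)$ of disjoint stretches are disjoint. Lemmas 6 and 7 therefore give

$$p=O\big(m\ell\log^2n+K\log n+K(n\log n/\ell)^2\big).$$

Choose $\ell=\lceil(n^2K/m)^{1/3}\rceil$, noting that $n^2K/m\ge1$. The middle term is absorbed because $K=O(nm\log n)$, and we get

$$p=O\big((nm)^{2/3}K^{1/3}\log^2n\big).\tag{13}$$

Substituting $K\le n\sigma$ and the two bounds on $\sigma$ yields the following theorem.

**Theorem 9.** *Every Dantzig run on LFAP, with real data and any choice of degenerate pivots, has*

$$O\big(nm^{2/3}\log^2n\cdot\min\{\log2Q,\;m\log n\}^{1/3}\big)$$

*non-degenerate pivots. This is $O(nm\log^{7/3}n)$ in all cases, $O(nm^{2/3}\log^{7/3}n)$ if $Q$ is polynomially bounded in $n$, and $O(nm^{2/3}\log^2n)$ for LAP.*

For the degenerate-first method we can bound $K$ more sharply. The idea that Dantzig's rule converges faster when few edges are about to be eliminated comes from the work of Hansen, Kaplan and Zwick [8] on shortest paths.

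**Lemma 10.** *For the degenerate-first method, $\kappa_j\le5r_j^2$ whenever $j\le\sigma-2J-2$.*

**Proof.** Fix an index $i$ of phase $j$, and consider the tree at which the pivot to $X^{i+1}$ is made. Write $\lambda=\lambda_i$, $\epsilon=\epsilon_i$ and $r=r_j$. Put $\delta=h_i/(6n^3)$, so that $\delta\le\epsilon/(6n^2)$ by (2).

Use the vector $\tilde z$ of Lemma 8 to define the lengths in $G(X^i)$ and the tree distances $\pi$. The *reduced length* of an arc $(u,v)$ is its length plus $\pi(u)-\pi(v)$. It is at least $-\epsilon$, and it is negative only for backward arcs.

Call the arcs in $E(\mu_{j+2J+2})$ *light*, and the other arcs in $E(\lambda)$ *heavy*. A light arc has length at most $\delta$ in absolute value. There are at most $r$ heavy arcs. To each heavy arc, with tail $x$, assign the interval $[\pi(x)-2\epsilon,\ \pi(x)+\epsilon]$.

Let $(u,v)$ be a light arc with $\pi(v)-\pi(u)>2n\delta$. We claim that $[\pi(u),\pi(v)]$ is contained in one of these intervals.

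The arc has negative reduced length, so it is backward. Together with the tree path from $v$ to $u$ it forms an alternating cycle. Exchanging along this cycle gives a perfect matching of negative $z(\lambda)$-cost, so every arc of the cycle lies in $E(\lambda)$. The tree path has fewer than $2n$ arcs and has length $\pi(u)-\pi(v)<-2n\delta$. It must therefore contain a heavy arc. If $x$ is the tail of the first one, then $|\pi(x)-\pi(v)|\le2n\delta$. We also have $\pi(v)-\pi(u)\le\epsilon+\delta$ and $(2n+1)\delta\le\epsilon$, and the claim follows.

Now let $P$ be a directed path of light arcs from $x$ to $x'$. If $\pi(x')>\pi(x)$, the intervals $[\pi(u),\pi(v)]$ of its rising arcs cover $[\pi(x),\pi(x')]$. By the claim,

$$\pi(x')-\pi(x)\le3r\epsilon+2n\delta|P| .$$

So the reduced length of $P$ is at least $-3r\epsilon-(2n+1)\delta|P|$.

Let $Y\in\mathbb F$ minimize $z(\lambda)Y$. The symmetric difference of $X^i$ and $Y$ consists of disjoint directed cycles in $E(\lambda)$. They have at most $2n$ arcs in all, and their total reduced length is $-h_i$. Deleting the heavy arcs leaves at most $r$ light paths and some light cycles. Each arc of a light cycle contributes at least $-\delta$ to its length, which equals its reduced length. Therefore

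$$h_i\le r\epsilon+3r^2\epsilon+2n(2n+1)\delta\le(3r^2+r+1)\epsilon\le5r^2\epsilon ,$$

where the last step uses $r\ge1$. ∎

Since $\kappa_j\le n$ as well, Lemma 10 gives $\kappa_j\le r_j\sqrt{5n}$ for all but the last $2J+1$ phases. By (11) and $m\ge n$,

$$K\le(2J+1)n+\sqrt{5n}\,(2J+2)m=O(m\sqrt n\log n).$$

We substitute this in (13), and then apply Lemma 1 and Theorem 2. This gives our main result.

**Theorem 11.** *Started from a strongly feasible tree, the degenerate-first simplex method solves LFAP with*

$$O(mn^{5/6}\log^{7/3}n)$$

*non-degenerate pivots and $O(mn^{17/6}\log^{7/3}n)$ pivots in all. For integer data its running time, counted in arithmetic operations and comparisons, is*

$$O\big(\min\{n^2m\log n\log(nC_{\max}D_{\max}),\ \ n^{11/6}m^2\log^{10/3}n\}\big).$$

*The two pivot bounds and the second time bound also hold for real data.*

The priority given to degenerate pivots enters the bound on $p$ only through Lemma 10. We do not know whether the bound $O(mn^{5/6}\log^{7/3}n)$ holds for every Dantzig run, and we do not claim that the exponents in Theorems 9 and 11 are best possible.
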